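\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\HT}{\text{h.t.}}
\newcommand{\vm}{v_{\min}}

\title{Order barriers for mode-based firing rate equations under slow inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Firing rate equations derived from a moving-basis expansion of the Fokker-Planck equation are intended for slowly changing inputs. Here their best possible order of accuracy in the input speed is studied, allowing arbitrary smooth coefficients. The neurons are integrate-and-fire units with a reflecting barrier and no refractory period, driven by white noise of fixed variance. For the exponential neuron and for every polynomial drift of degree at least two, the coefficients of the slow response are proved to be algebraically independent over the rationals, provided the threshold avoids a countable set. For these neurons and thresholds, the best order reachable with $n$ modes is $(6/\pi^2+o(1))\log^2 n$, and stable equations attain this growth. An equation linear in the derivatives of the rate and of the input, with input-dependent coefficients, cannot exceed order nine, however many derivatives it contains. For the exponential neuron, neither such equations nor those with two modes can exceed order three. For an affine drift, in contrast, $O(k^4)$ modes reach order $k$.
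\end{abstract}

A large pool of integrate-and-fire (IF) neurons is described by a Fokker-Planck (FP) equation. Expanding its solution on a basis that moves with the input gives ordinary differential equations (ODEs) for the firing rate $\nu(t)$ \cite{Knight2000,Mattia2002}, from which several compact rate models have been obtained \cite{Gigante2007,Schaffer2013,Pietras2020}. Mattia \cite{Mattia2016} combined a truncation to the slowest modes with a slowness hypothesis, under which products of time derivatives are discarded, and arrived at a scalar ODE for $\nu$. This ODE was extended to exponential IF neurons and tested numerically in \cite{Augustin2017}, and the underlying spectrum has recently been characterized rigorously \cite{Falorsi2026}. Eigenfunctions are not the only choice: in other settings, moment matching supplies bases tailored to a given expansion \cite{Bastug2015,Xue2026}. It is then natural to ask what order of accuracy the best basis and coefficients could give for slow inputs of finite amplitude. I know of no earlier bound on this order. Here it is determined asymptotically, at fixed input variance, for exponential and nonlinear polynomial IF neurons and all but countably many thresholds. The slow response of these neurons has one independent coefficient for each integer partition, whereas $n$ modes offer only $(n+1)^2$ adjustable functions.

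\section*{Notation summary}

Units are chosen so that the input variance is $\sigma^2=2$ and the reset potential is $0$. The density $p(v,t)$ lives on $[\vm,\theta]$, with $-\infty<\vm\le0<\theta$, and obeys
\begin{equation}
   \partial_t p = L_\mu\, p \equiv -\partial_v S+\nu\,\delta(v) \, ,
   \qquad S=(F(v)+\mu(t))\,p-\partial_v p \, .
\label{eq:FP}
\end{equation}
The barrier $\vm$ is reflecting, $p(\theta)=0$ and $\nu=S(\theta)$. Let $U(v)=-\int_0^v F$. The drift $F$ will be called \emph{nonlinear} in the following two cases only: i) $F$ is a polynomial of degree $d\ge2$, as for the quadratic IF neuron; ii) $F$ is the exponential (EIF) drift \cite{Fourcaud2003}
\begin{displaymath}
   F(v)=F_0-\gamma v+e^{(v-v_T)/\Delta} \, , \qquad \gamma,\Delta>0 \, ,
\end{displaymath}
for which we set $d=\infty$. A \emph{slow input} is $\mu(t)=u(\varepsilon t)$, $0\le t\le1/\varepsilon$, with $u$ smooth and constant near $0$. Every system starts from its stationary state.

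\subsection*{The slow series}

If $g$ has zero integral, the solutions of $L_\mu\, p=g$ are
\begin{equation}
   p(v)=\int_v^\theta e^{U(w)-U(v)-\mu(w-v)}
        \Big(\nu\,1_{w>0}-\int_{\vm}^w g\Big)\,dw \, .
\label{eq:inverse}
\end{equation}
The coefficient of $\nu$ is positive for $v<\theta$, so the mass of $p$ determines $\nu$. Taking $g=0$ and unit mass gives the stationary density $p_0$ and the gain function $\nu_0=\Phi(\mu)>0$. Define $p_j$ and its flux $\nu_j$ recursively by $L_\mu\,p_{j+1}=\partial_t p_j$ and $\int p_{j+1}=0$.

For a partition $\kappa=(\kappa_1,\dots,\kappa_r)$ of \emph{weight} $|\kappa|=\sum_i\kappa_i$, let $\mu^{(\kappa)}=\prod_i\partial_t^{\kappa_i}\mu$. The recursion produces the \emph{slow series}
\begin{equation}
   p_j=\sum_{|\kappa|=j}\rho_\kappa(v,\mu)\,\mu^{(\kappa)} \, , \qquad
   \nu_j=\sum_{|\kappa|=j}R_\kappa(\mu)\,\mu^{(\kappa)} \, ,
\label{eq:series}
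\end{equation}
that is, $\nu\sim\Phi+R_1\dot\mu+R_2\ddot\mu+R_{11}\dot\mu^2+\cdots$. By Eq.~\eqref{eq:inverse}, each $R_\kappa$ is real analytic in $\mu\in\mathbb R$ and $\theta>0$. The number of partitions of weight at most $k$, including the empty one, is denoted by $P(k)$:
\begin{displaymath}
\begin{array}{c|ccccccccccc}
   k    & 0&1&2&3&4&5&6&7&8&9&10\\ \hline
   P(k) & 1&2&4&7&12&19&30&45&67&97&139
\end{array}
\end{displaymath}
The Hardy-Ramanujan formula \cite{Hardy1918} gives $\log P(k)=\pi\sqrt{2k/3}+O(\log k)$.

The series is a true asymptotic expansion. Indeed, $\tilde p=p_0+\dots+p_{k+1}$ satisfies the initial and boundary conditions, and $\partial_t\tilde p-L_\mu\tilde p=\partial_tp_{k+1}$. All $\rho_\kappa$ and their $\mu$-derivatives are $O(\theta-v)$, while $p_0\ge c\,(\theta-v)$ with $c>0$. For small $\varepsilon$ the residual is therefore at most $C\varepsilon^{k+2}\tilde p$ in modulus. As Eq.~\eqref{eq:FP} is linear and preserves positivity, $p$ lies between $e^{-C\varepsilon^{k+2}t}\tilde p$ and $e^{C\varepsilon^{k+2}t}\tilde p$. Using $\nu=\lim_{v\to\theta}p/(\theta-v)$, one finds, uniformly for $t\le1/\varepsilon$,
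\begin{equation}
   p=\sum_{j\le k}p_j+O(\varepsilon^{k+1}) \, , \qquad
   \nu=\sum_{j\le k}\nu_j+O(\varepsilon^{k+1}) \, .
\label{eq:asymptotic}
\end{equation}

\subsection*{Reduced equations and their order}

Two classes of reductions are considered. The first is the emission rate equation with $n$ modes,
\begin{equation}
\left\{
\begin{array}{rcl}
   \dot{\vec a} &=& (\mathbf\Lambda+\mathbf C\,\dot\mu)\,\vec a+\vec c\,\dot\mu\\
   \nu &=& \hat\Phi+\vec f\cdot\vec a
\end{array}
\right. , \qquad \vec a\in\mathbb C^n \, ,
\label{eq:modes}
\end{equation}
with $\mathbf\Lambda$ invertible. The second is the ODE without products of derivatives,
\begin{equation}
   \nu+\sum_{j=1}^n\alpha_j\,\partial_t^j\nu
   =\hat\Phi+\sum_{j=1}^n\beta_j\,\partial_t^j\mu \, .
\label{eq:ODE}
\end{equation}
All coefficients are arbitrary smooth functions of $\mu$ on an open interval $I$, and need not come from eigenfunctions. At fixed variance, the truncations of Eq.~(2) of \cite{Mattia2016} belong to the first class, and Eqs.~(4)--(7) of that paper to the second.

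Each reduction has a unique slow series of the form \eqref{eq:series}, found by iteration. It \emph{reaches order $k$} if its coefficients equal $R_\kappa$ on $I$ for all $|\kappa|\le k$. It is \emph{stable} if, for each constant $\mu\in I$, its characteristic roots have negative real part (with $\alpha_n\ne0$ in Eq.~\eqref{eq:ODE}).

For a stable reduction, a quadratic Lyapunov function depending smoothly on $\mu$ grows at rate at most $O(\varepsilon)$ along homogeneous solutions. Propagators are then bounded for $t\le1/\varepsilon$, and the analogue of Eq.~\eqref{eq:asymptotic} holds. The derivatives of $u$ at a point can be chosen freely. Hence a stable reduction reaches order $k$ exactly when its error on $\nu$ is $O(\varepsilon^{k+1})$ for every slow input with values in $I$.

\section*{Independence of the slow response coefficients}

In this section $F$ is nonlinear. Adding a constant to $F$ does not change its class, so it is enough to work at $\mu=0$.

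\subsection*{The slow series as a linear system in $v$}

Fix integers $k\ge1$ and $2\le D\le d$. Write $x_j$ for $\partial_t^j\mu$, $x$ for $x_0$, $x_\kappa$ for $\mu^{(\kappa)}$, and $\partial$ for the derivation $x_j\mapsto x_{j+1}$. The \emph{type} of a monomial is the pair (weight, degree), $x_j$ having type $(j,1)$. Types are ordered lexicographically, and ``\HT'' stands for terms of strictly higher type than the one displayed.

Let $\mathcal A$ be the algebra of complex polynomials in the $x_j$, modulo the monomials of weight $>k$ or degree $\ge D+k$. It is finite-dimensional and $\partial$ acts on it. Taylor expansion at $\mu=0$ turns the slow series into elements $p(v),\nu\in\mathcal A$. The monomials of interest are
\begin{displaymath}
   \mathcal M=\{x^i x_\kappa \,:\, i<D,\ |\kappa|\le k\} \, ,
\end{displaymath}
and the coefficient of $x^ix_\kappa$ in $\nu$ is $\partial_\mu^iR_\kappa(0)/i!$. Let $\mathcal O$ be the algebra of operators on $\mathcal A$ generated by $1$, $x$ and $\partial$. It is graded by type, $\partial$ having type $(1,0)$. Since $x_{j+1}=[\partial,x_j]$, it contains all multiplications.

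Set $q=e^{U-vx}p$ and $M=\int_{\vm}^vp$. As $S=\nu\,1_{v>0}-\partial M$, one has
\begin{displaymath}
   q'=e^{U-vx}\,(\partial M-\nu\,1_{v>0}) \, , \qquad M'=e^{-U+vx}\,q \, ,
\end{displaymath}
where in this section primes denote $v$-derivatives. Integrating from $M(\vm)=0$ up to the reset, $q(0)$ is obtained from $q(\vm)$ by the identity plus an operator of positive weight, which is an invertible map. Hence $M(0)=B\,q(0)$, with $B\in\mathcal O$ independent of $\theta$.

For $v>0$ the vector $\mathbf z=(q,M,\nu)\in\mathcal A^3$ solves
\begin{equation}
   \mathbf z'=\big(e^{U}X_{e^{-vx}}+e^{-U}Y_{e^{vx}}\big)\,\mathbf z \, ,
\label{eq:system}
\end{equation}
where, for $g,h\in\mathcal O$,
\begin{displaymath}
   X_g(q,M,\nu)=\big(g\,(\partial M-\nu),0,0\big) \, , \qquad
   Y_h(q,M,\nu)=(0,h\,q,0) \, .
\end{displaymath}
These maps multiply according to
\begin{equation}
   X_gX_{\tilde g}=Y_hY_{\tilde h}=0 \, , \qquad
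   X_gY_hX_{\tilde g}=X_{g\partial h\tilde g} \, , \qquad
   Y_hX_gY_{\tilde h}=Y_{hg\partial\tilde h} \, .
\label{eq:products}
\end{equation}
In particular every product of more than $2k+2$ factors vanishes.

Let $G(v)$ be the fundamental matrix of Eq.~\eqref{eq:system}, with $G(0)=1$. It is entire in $v$ and independent of $\theta$. The conditions $p(\theta)=0$ and $\int p=1$ become a linear system for $q(0)$ and $\nu$:
\begin{equation}
   \text{the first two components of } G(\theta)\big(q(0),Bq(0),\nu\big)
   \text{ are } (0,1) \, .
\label{eq:boundary}
\end{equation}
This system never lowers types, and its type-preserving part is the stationary problem. It is therefore nonsingular. If $(0,1)$ is replaced by $(0,m)+\HT$, with $m$ a monomial, its solution has $\nu=\Phi\,m+\HT$

\subsection*{Removal of the exact terms}

The next step is a change of variables $\mathbf z=\Gamma(v)\,\hat{\mathbf z}$ after which the system is a finite sum
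\begin{equation}
\begin{array}{c}
   \displaystyle
   \hat{\mathbf z}'=\sum_{j<d}v^j\big(e^{U}X_{g_j}+e^{-U}Y_{h_j}\big)\,\hat{\mathbf z} \, ,\\[4mm]
   \displaystyle
   g_j=\frac{(-x)^j}{j!}+\HT \, , \qquad h_j=\frac{x^j}{j!}+\HT
\end{array}
\label{eq:reduced}
\end{equation}
For the EIF drift this holds with $\Gamma=1$, because $x$ is nilpotent.

For a polynomial drift, consider the products of at least $l\ge1$ factors $X_g$, $Y_h$. Let $\mathfrak g^l_+$, $\mathfrak g^l_0$ and $\mathfrak g^l_-$ be the spans of those in which the number of $X$'s minus the number of $Y$'s is $1$, $0$ and $-1$, respectively. The spaces
\begin{displaymath}
   \mathfrak L^l=e^{U}\mathfrak g^l_+[v]+\mathfrak g^l_0[v]+e^{-U}\mathfrak g^l_-[v]
\end{displaymath}
are closed under $v$-differentiation. By Eq.~\eqref{eq:products} they satisfy $\mathfrak L^l\mathfrak L^{m}\subset\mathfrak L^{l+m}$ and vanish for $l>2k+2$. Call an element \emph{reduced} if it contains only terms $v^je^{\pm U}$ with $j<d$. Polynomials have polynomial primitives, and
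\begin{displaymath}
   (v^ie^{\pm U})'=(i\,v^{i-1}\mp v^iF)\,e^{\pm U}
\end{displaymath}
has degree $i+d$. So every element of $\mathfrak L^l$ is a reduced element of $\mathfrak L^l$ plus a derivative $\xi'$, with $\xi\in\mathfrak L^l$.

Suppose the matrix $A\in\mathfrak L^1$ of the system is reduced up to a remainder in $\mathfrak L^l$, and decompose the remainder in this way. The substitution $\mathbf z=(1+\xi)\hat{\mathbf z}$ replaces $A$ by
\begin{displaymath}
   (1+\xi)^{-1}\big(A(1+\xi)-\xi'\big)\equiv A-\xi' \pmod{\mathfrak L^{l+1}} \, ,
\end{displaymath}
which is reduced up to a remainder in $\mathfrak L^{l+1}$. After finitely many steps the matrix is reduced, with $\Gamma\in1+\mathfrak L^1$. The step $l=1$ changes $g_j$ and $h_j$ by multiples of $x^i$ with $i\ge d>j$. Later steps change them by operators of positive weight, by Eq.~\eqref{eq:products}. This proves Eq.~\eqref{eq:reduced}.

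Write this equation as $\hat{\mathbf z}'=\sum_i\omega_iZ_i\,\hat{\mathbf z}$, where the $\omega_i$ are the functions $v^je^{\pm U}$ and the $Z_i$ are constant matrices. The following criterion is Theorem~1 of \cite{Deneufchatel2011}, specialized to entire functions.
\begin{quote}
Let $\mathcal C$ be a field of meromorphic functions on $\mathbb C$, closed under differentiation and containing the constants and the entire functions $\omega_i$. Suppose that no nontrivial constant linear combination of the $\omega_i$ has a primitive in $\mathcal C$. Then the iterated integrals $I_\emptyset=1$, $I_{i_1\dots i_r}(v)=\int_0^v\omega_{i_1}I_{i_2\dots i_r}$ are linearly independent over $\mathcal C$.
\end{quote}
To apply it, take $\mathcal C=\mathcal C_0(e^U)$. Here $\mathcal C_0=\mathbb C(v)$ for a polynomial drift, and $\mathcal C_0=\mathbb C(v,y)$ with $y=e^{(v-v_T)/\Delta}$ for the EIF drift. Since $|U(v)|/v\to\infty$ as $v\to+\infty$, the function $e^U$ is transcendental over $\mathcal C_0$. Suppose that $Q_+e^U+Q_-e^{-U}$ has a primitive in $\mathcal C$, with $Q_\pm$ polynomials of degree $<d$. Expanding the primitive as a formal Laurent series in $e^U$ gives $r_\pm\in\mathcal C_0$ with
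\begin{displaymath}
   r_\pm'\mp F\,r_\pm=Q_\pm \, .
\end{displaymath}
It suffices to show that $r=r_\pm$ vanishes.

For a polynomial drift, $r$ has no poles, because $r'$ would have poles of higher order. If $r$ were a nonzero polynomial, the left side would have degree at least $d$. Hence $r=0$.

For the EIF drift, regard $r$ as a rational function of $y$ over $\mathbb C(v)$, and let $\chi$ be a monic irreducible factor of its denominator. Then $\chi$ divides $\chi'$, as otherwise it would occur to a higher power in the denominator of $r'$. Comparing leading coefficients gives $\chi'=(\deg\chi/\Delta)\,\chi$, so $\chi=y$. Thus a nonzero $r$ is a sum $\sum_{j=j_0}^{j_1}r_j(v)\,y^j$ with nonzero extreme coefficients. In $r'\mp Fr$, the coefficients of $y^{j_1+1}$ and $y^{j_0}$ are
\begin{displaymath}
   \mp r_{j_1} \qquad\text{and}\qquad
   r_{j_0}'+(j_0/\Delta\mp F_0\pm\gamma v)\,r_{j_0} \, .
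\end{displaymath}
Both are nonzero, the second because $r_{j_0}'/r_{j_0}\to0$ at infinity. But $Q_\pm$ contains only the power $y^0$. Hence $r=0$, and the criterion applies in both cases.

\subsection*{Free variations of the fundamental matrix}

Let $\mathfrak h$ be the complex Lie algebra generated by the $Z_i$. Say that a homogeneous $h\in\mathcal O$ is \emph{available} if $\mathfrak h$ contains some $Y_{h+\HT}$. By Eq.~\eqref{eq:reduced}, $x^i$ is available for $i<D$, and $\mathfrak h$ contains $X_{1+\HT}$ and $X_{x+\HT}$. This is where $d\ge2$ is needed. Equation~\eqref{eq:products} gives
\begin{displaymath}
   \big[[Y_h,X_g],Y_{\tilde h}\big]=Y_{hg\partial\tilde h+\tilde hg\partial h} \, .
\end{displaymath}
Let $h$ be available. Subtracting the choice $(g,\tilde h)=(x,1)$ from the choice $(1,x)$ shows that
\begin{displaymath}
   (h\partial x+x\partial h)-(hx\partial+x\partial h)=h\,x_1
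\end{displaymath}
is available. The choice $(1,1)$ shows that $T(h)=h\partial+\partial h$ is available. Since
\begin{displaymath}
   T(h)\,x_j-T(h\,x_j)=h\,x_{j+1} \, ,
\end{displaymath}
induction on $j$ shows that right multiplication by any $x_j$, $j\ge1$, preserves availability. For every $m\in\mathcal M$ there is therefore an element $Y^m=Y_{m+\HT}$ of $\mathfrak h$.

Now fix any $\theta>0$, and let $\mathbf z(v)$ be the corresponding slow series. By Eq.~\eqref{eq:reduced}, the constant term $\hat q_0(v)$ of the first component of $\hat{\mathbf z}(v)$ satisfies $\hat q_0'=-\Phi\,e^U\ne0$. Choose $w\in(0,\theta)$ with $\hat q_0(w)\ne0$. With $\hat G(v)=\Gamma(v)^{-1}G(v)\Gamma(0)$, define
\begin{displaymath}
   E_m=\hat q_0(w)^{-1}\,\Gamma(\theta)\,\hat G(\theta)\,\hat G(w)^{-1}\;
       Y^m\,\hat G(w)\,\Gamma(0)^{-1} \, , \qquad m\in\mathcal M \, .
\end{displaymath}
The matrix $\Gamma(\theta)\hat G(\theta)\hat G(w)^{-1}$ is the identity plus a combination of products of $X$'s and $Y$'s. Each such product either annihilates $(0,m,0)$ or raises its weight. Hence
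\begin{equation}
   E_m\,\mathbf z(0)=(0,m,0)+\HT
\label{eq:leading}
\end{equation}

Let $\varphi$ be a polynomial in the matrix entries such that $\varphi(G(v))=0$ on some interval, and hence for all $v$. Then $\psi(N)=\varphi(\Gamma(v)N\Gamma(0)^{-1})$ is a polynomial in the matrix $N$ with coefficients in $\mathcal C$. Put $\mathsf D_i\psi(N)=\frac{d}{ds}\psi(e^{sZ_i}N)|_{s=0}$. Repeated integration of $\hat G'=\sum_i\omega_iZ_i\hat G$, applied to each monomial in $N$, gives
\begin{displaymath}
   0=\psi(\hat G(v))=\sum_{r\ge0}\ \sum_{i_1,\dots,i_r}
     I_{i_1\dots i_r}(v)\,(\mathsf D_{i_r}\cdots\mathsf D_{i_1}\psi)(1) \, .
\end{displaymath}
The sum is finite, since long products of the $Z_i$ vanish. By the criterion, every coefficient $(\mathsf D_{i_r}\cdots\mathsf D_{i_1}\psi)(1)$ is zero. Taylor's formula then shows that, for each $v$, $\psi$ vanishes on all products of exponentials $e^{sZ_i}$. These form the connected group with Lie algebra $\mathfrak h$. The group contains $\hat G(\theta)$, $\hat G(w)$ and $\exp\sum_mt_mY^m=1+\sum_mt_mY^m$. Evaluating $\psi$ at $v=\theta$ and $N=\hat G(\theta)\hat G(w)^{-1}(1+\sum_mt_mY^m)\hat G(w)$, and rescaling the $t_m$, one obtains
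\begin{equation}
   \varphi\Big(G(\theta)+\sum_{m\in\mathcal M}t_mE_m\Big)=0
   \qquad\text{for all } t_m\in\mathbb C \, .
\label{eq:variations}
\end{equation}

\subsection*{The density and the firing rate}

Suppose first that $\sum_{|\kappa|\le k}\ell_\kappa\,\rho_\kappa(\cdot,0)=0$. Let $\ell$ be the linear functional on $\mathcal A$ equal to $\ell_\kappa$ on $x_\kappa$ and to zero on all other monomials. Then $\ell(M(v))=0$ for $0<v<\theta$. Apply Eq.~\eqref{eq:variations} with $\varphi(N)$ equal to $\ell$ of the second component of $N\mathbf z(0)$. By Eq.~\eqref{eq:leading}, $\ell(x_\kappa+\HT)=0$ for each $\kappa$. If some $\ell_\kappa$ were nonzero, choosing one with $x_\kappa$ of highest type would give a contradiction. The $\rho_\kappa$ are thus linearly independent.

Consider now a moving basis spanning an $n$-dimensional space $V(\mu)$. If $p$ stays within $O(\varepsilon^{k+1})$ of $p_0+V(\mu)$ in $L^1$ for every slow input, Eq.~\eqref{eq:asymptotic} forces $V(\mu)$ to contain all $\rho_\kappa$ with $1\le|\kappa|\le k$. Their span does have this property. \emph{For every nonlinear drift and every threshold, the least size of a moving basis that represents the density to order $k$ is}
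\begin{equation}
\boxed{ n=P(k)-1 } \, .
\label{eq:density}
\end{equation}

A reduction might reproduce the rate without reproducing the density, so a stronger property is required for $\nu$. Suppose that a polynomial $\Pi$ in the coefficients of the monomials $m\in\mathcal M$ in $\nu$ vanishes for all $\theta>0$. By Eq.~\eqref{eq:boundary} and Cramer's rule, these coefficients form a vector $\mathcal R(G(\theta))$, where $\mathcal R$ is a rational map independent of $\theta$. Fix $\theta$. Clearing denominators and using Eq.~\eqref{eq:variations}, $\Pi$ vanishes on the image of
\begin{displaymath}
   (t_m)\longmapsto\mathcal R\Big(G(\theta)+\sum_mt_mE_m\Big)
\end{displaymath}
for small $t_m$. Differentiating Eq.~\eqref{eq:boundary} and using Eq.~\eqref{eq:leading} gives $\partial\nu/\partial t_m=-\Phi\,m+\HT$ at the origin. The Jacobian of this map is therefore triangular, with diagonal entries $-\Phi$. The image contains an open set, so $\Pi=0$.

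It follows that each nonzero $\Pi$ gives a nonzero analytic function of $\theta>0$, with at most countably many zeros. Call $\theta$ \emph{regular} if it is not such a zero for any $k$, any $D$ and any nonzero $\Pi$ with rational coefficients. All but countably many thresholds are regular. For a regular threshold, the same expression is an analytic function of $\mu$ which is nonzero at $\mu=0$. \emph{For a nonlinear drift, a regular threshold and any nonzero rational polynomial $\Pi$ in finitely many of the $\partial_\mu^iR_\kappa$ with $i<d$,}
\begin{equation}
\boxed{
   \Pi\big(\{\partial_\mu^iR_\kappa(\mu)\}\big)\ne0
   \quad\text{except at isolated values of }\mu
} \, .
\label{eq:independence}
\end{equation}

\section*{Best order of a low-dimensional equation for $\nu$}

\subsection*{A set of uncoupled nonlinear IF neurons}

Let $F$ be nonlinear and $\theta$ regular. Suppose that, on some interval, the $R_\kappa$ with $|\kappa|\le k$ are polynomials with rational coefficients in $s$ smooth functions of $\mu$ and their first $k$ derivatives. The $D\,P(k)$ functions $\partial_\mu^iR_\kappa$, $i<D$, are then such polynomials in $s\,(D+k)$ quantities. If $D\,P(k)>s\,(D+k)$, they satisfy a nontrivial polynomial identity over $\mathbb Q$, contradicting Eq.~\eqref{eq:independence}. Taking $D=d$, or letting $D\to\infty$ for the EIF drift,
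\begin{equation}
   s\ge\frac{P(k)}{1+k/d} \, .
\label{eq:count}
\end{equation}

Up to weight $k$, the slow series of Eq.~\eqref{eq:ODE} involves only $\hat\Phi$ and the $\alpha_j,\beta_j$ with $j\le k$. Hence $s=2k+1$, whatever the value of $n$. For the EIF drift, Eq.~\eqref{eq:count} fails at $k=4$, since $9<12$. For any $d\ge2$ it fails at $k=10$, since $21<139/6$. \emph{At a regular threshold, on any interval and for any $n$, the order reached by Eq.~\eqref{eq:ODE} satisfies}
\begin{equation}
\boxed{
   k\le3\ \text{ (EIF drift)} \, , \qquad
   k\le9\ \text{ (polynomial drift, } d\ge2)
} \, .
\label{eq:barrierODE}
\end{equation}

The first bound is sharp at the level of slow series. Take $n=3$ and $\hat\Phi=\Phi$, and let primes now denote $\mu$-derivatives. Matching the terms $\dot\mu^2$, $\dot\mu\ddot\mu$ and $\dot\mu^3$ requires
\begin{displaymath}
\begin{pmatrix}
   R_1' & \Phi'' & 0\\
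   R_2'+2R_{11} & 3R_1' & 3\Phi''\\
   R_{11}' & R_1'' & \Phi'''
\end{pmatrix}
\begin{pmatrix}\alpha_1\\ \alpha_2\\ \alpha_3\end{pmatrix}
=-\begin{pmatrix}R_{11}\\ R_{21}\\ R_{111}\end{pmatrix} ,
\end{displaymath}
and the three terms $\partial_t^j\mu$ then determine the $\beta_j$. The determinant is a nonzero polynomial, as it contains $3(\Phi'')^2R_{11}'$. By Eq.~\eqref{eq:independence} it vanishes only at isolated inputs, and between them order three is reached. The stability of this particular equation is not claimed.

In Eq.~\eqref{eq:modes}, set $\vec a=\mathbf W\vec y$, where $\mathbf W(\mu)$ is an invertible solution of $\mathbf W'=\mathbf C\mathbf W$. Then
\begin{displaymath}
   \vec y+\mathbf K\,\dot{\vec y}=\vec b\,\dot\mu \, , \qquad
   \mathbf K=-\mathbf W^{-1}\mathbf\Lambda^{-1}\mathbf W \, , \qquad
   \vec b=\mathbf K\mathbf W^{-1}\vec c \, ,
\end{displaymath}
and the slow series of the rate is
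\begin{displaymath}
   \hat\Phi+(\mathbf W^{\mathsf T}\vec f\,)\cdot
   \sum_{j\ge0}(-\mathbf K\,\partial_t)^j(\vec b\,\dot\mu) \, .
\end{displaymath}
It depends on $s=1+2n+n^2$ functions. \emph{For a nonlinear drift and a regular threshold, an equation \eqref{eq:modes} that reaches order $k$ on some interval must have}
\begin{equation}
\boxed{
   (n+1)^2\ge\frac{P(k)}{1+k/d}
} \, .
\label{eq:barrierModes}
\end{equation}
For EIF neurons the right side is $P(k)$. One mode thus gives at most order two, two modes at most order three, and ten modes at most order nine. No stability assumption enters these bounds.

\subsection*{Stable equations with a matching number of modes}

The converse construction works for any smooth drift, any threshold and $I=\mathbb R$. By a \emph{program} we mean a finite sequence of operations on signals, starting from the constant signal $1$. Each operation adds two earlier signals, multiplies one by a smooth function of $\mu$, or applies $\partial_t$ to one. The \emph{cost} is the number of differentiations.

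A program of cost $s$ that computes $\nu_0+\dots+\nu_k$, $k\ge1$, yields a stable equation \eqref{eq:modes} with $ks$ modes that reaches order $k$. To see this, replace each differentiation by a linear filter with transfer function
\begin{displaymath}
   z-\frac{z^{k+1}}{Q(z)} \, ,
\end{displaymath}
where $Q$ is monic of degree $k$. Choose the $ks$ roots of the various $Q$ negative and all distinct. Each transfer function is proper, so by partial fractions the filter has $k$ state variables. It also equals $z+O(z^{k+1})$, so the slow series is unchanged up to weight $k$. Together the states obey $\dot{\vec y}=\mathbf A(\mu)\,\vec y+\vec b(\mu)$, and the output is affine in $\vec y$. The matrix $\mathbf A$ is triangular, with the chosen roots on its diagonal. Hence $\mathbf A=\mathbf W\mathbf\Lambda\mathbf W^{-1}$, with $\mathbf W(\mu)$ smooth and $\mathbf\Lambda$ diagonal and negative. The variables $\vec a=\mathbf W^{-1}(\vec y+\mathbf A^{-1}\vec b)$ satisfy Eq.~\eqref{eq:modes}.

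It remains to find a cheap program. For any signal $y$,
\begin{displaymath}
   y\,\partial_t^j\mu=\sum_{i=0}^j(-1)^i\binom ji\,
   \partial_t^{\,j-i}\big(\mu\,\partial_t^iy\big) \, .
\end{displaymath}
The inner derivatives cost $j$, and the outer ones cost $j$ more by Horner's rule. Multiplying a signal by $\mu^{(\kappa)}$ therefore costs at most $2|\kappa|$. Suppose that $\mathcal B_1$ and $\mathcal B_2$ are sets of partitions of weight at most $k$, and that every partition of weight at most $k$ is a union $\eta\cup\zeta$ with $\eta\in\mathcal B_1$ and $\zeta\in\mathcal B_2$. Choosing one such splitting for each partition,
\begin{displaymath}
   \sum_{j\le k}\nu_j=\sum_{\zeta\in\mathcal B_2}\mu^{(\zeta)}
   \sum_{\eta\in\mathcal B_1}\tilde R_{\eta\zeta}(\mu)\,\mu^{(\eta)} \, ,
\end{displaymath}
where $\tilde R_{\eta\zeta}=R_{\eta\cup\zeta}$ for the chosen pairs and is zero otherwise. Each $\mu^{(\eta)}$ is computed only once, so the cost is at most $2k\,(|\mathcal B_1|+|\mathcal B_2|)$.

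For $0\le l,w\le k$, let the \emph{low class} $\mathcal S_{l,w}$ consist of the partitions of $w$ into parts $\le l$, and the \emph{high class} $\mathcal T_{l,w}$ of those into parts $>l$. Call a class \emph{small} if it has at most $\sqrt{P(k)}$ elements. Taking unions is injective, so
\begin{displaymath}
   |\mathcal S_{l,w}|\;|\mathcal T_{l,\tilde w}|\le P(k)
   \qquad\text{whenever } w+\tilde w\le k \, .
\end{displaymath}
Thus, when a partition $\kappa$ of weight at most $k$ is cut into its parts $\le l$ and its parts $>l$, at least one of the two pieces lies in a small class at level $l$.

Take the least $l\ge1$ for which the high piece does. It exists, since for $l=k$ that piece is empty. The parts $\le l-1$ then lie in a small low class, by minimality if $l>1$ and trivially if $l=1$. The remaining parts all equal $l$. So $\mathcal B_2$ can be the union of the small high classes. For $\mathcal B_1$, take the members of the small low classes and append up to $k$ copies of a single part in $\{1,\dots,k\}$, keeping only weights $\le k$. There are $(k+1)^2$ classes of each kind, whence
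\begin{displaymath}
   |\mathcal B_1|+|\mathcal B_2|\le\big(k(k+1)+1\big)(k+1)^2\sqrt{P(k)}
   \le(k+1)^4\sqrt{P(k)} \, .
\end{displaymath}
\emph{For every smooth drift and every threshold, a stable equation \eqref{eq:modes} reaches order $k$ on $\mathbb R$ with}
\begin{equation}
\boxed{
   n\le2\,(k+1)^6\sqrt{P(k)}
} \, .
\label{eq:construction}
\end{equation}

Equations~\eqref{eq:barrierModes} and \eqref{eq:construction} agree up to a power of $k$. When both apply, the least number of modes reaching order $k$ is $\exp\big(\pi\sqrt{k/6}+O(\log k)\big)$, and this relation can be inverted. \emph{For a nonlinear drift and a regular threshold, the highest order reachable with $n$ modes, whether or not stability is required, is}
\begin{equation}
\boxed{
   k_n=\frac{6}{\pi^2}\,\log^2n+O(\log n\,\log\log n)
} \, .
\label{eq:best}
\end{equation}

Three remarks: i) comparison with Eq.~\eqref{eq:density} shows that the rate needs, up to a power of $k$, the square root of the number of modes needed by the density; ii) the barriers concern the exponent of $\varepsilon$, and do not exclude a small prefactor in the error; iii) linearity in the mode amplitudes is essential. Indeed, let $Q(\partial_t)\,y=\mu$, with $Q$ as above. The derivatives of $y$ up to order $k$ are linear in $\mu$ and in the $k$ states of this filter, and they give $\dot\mu,\dots,\partial_t^k\mu$ up to weight $k$. Inserting these in Eq.~\eqref{eq:series} yields order $k$ from $k$ variables and a polynomial readout.

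\subsection*{The case of an affine drift}

Let $F=F_0-\gamma v$. This covers the leaky neuron ($\gamma>0$) and the VIF neuron used for the examples of \cite{Mattia2016} ($\gamma=0$). Denote by $\mathcal L$ the differential expression $p\mapsto\partial_v^2p-\partial_v((F+\mu)p)$, taken on each side of the reset without boundary conditions.

For $\gamma\ne0$, $\mathcal L$ commutes with $\gamma\,\partial_\mu+\partial_v$, and $(\mathcal L+\gamma)\,\partial_v=\partial_v\,\mathcal L$. So if $Q(\mathcal L)\rho=0$ for all $\mu$, then $\tilde Q(\mathcal L)\,\partial_\mu\rho=0$ for any common multiple $\tilde Q$ of $Q(z)$ and $Q(z+\gamma)$. For $\gamma=0$, the identity $\mathcal L^r\rho=0$ gives $\mathcal L^r\partial_\mu\rho=r\,\partial_v\mathcal L^{r-1}\rho$, and hence $\mathcal L^{r+1}\partial_\mu\rho=0$. In both cases, induction on $\mathcal Lp_{j+1}=\partial_tp_j$ shows that
\begin{displaymath}
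   \prod_{i=0}^j(\mathcal L+i\gamma)^{j+1}\,p_j=0 \, .
\end{displaymath}
All $\rho_\kappa$ with $|\kappa|\le k$ thus lie in the piecewise solution space of this equation for $j=k$. That space has dimension $r\le4(k+1)^2$ and an orthonormal basis $e_i(v,\mu)$ smooth in $\mu$.

If $p_j=\sum_iy_ie_i$, then $\partial_tp_j=\sum_i(\dot y_i\,e_i+\dot\mu\,y_i\,\partial_\mu e_i)$. By Eq.~\eqref{eq:inverse}, $\nu_{j+1}$ and the coordinates of $p_{j+1}$ are linear in the $\dot y_i$ and $\dot\mu\,y_i$, with coefficients smooth in $\mu$. Each of the $k$ steps costs at most $3r$. \emph{For an affine drift and any threshold, a stable equation \eqref{eq:modes} reaches order $k$ on $\mathbb R$ with}
\begin{equation}
\boxed{ n\le12\,(k+1)^4 } \, .
\label{eq:affine}
\end{equation}
Among polynomial drifts, and for all but countably many thresholds, the required number of modes is therefore polynomially bounded in $k$ exactly when the drift is affine.

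\subsection*{A network of coupled IF neurons}

Finally let $\mu=\mu_{ext}(t)+J\nu$, still at fixed variance, and close the reduced equation in the same way. Consider a branch of stationary inputs $\bar\mu=\mu_{ext}+J\,\Phi(\bar\mu)$ on which $J\,\Phi'(\bar\mu)\ne1$. The reduction has the correct stationary rates on this branch exactly when $\hat\Phi=\Phi$ there.

The slow series of the network, in the derivatives of $\mu_{ext}$, is found weight by weight. For $j\ge1$ its term of weight $j$ is $\nu_j[\bar\mu]/(1-J\Phi')$ plus an expression determined by $\nu_0,\dots,\nu_{j-1}$. If the uncoupled series $\sum_j\hat\nu_j$ of a reduction first departs from the true one at weight $j$, the two network series agree below that weight and then differ by
\begin{displaymath}
   \frac{\nu_j[\bar\mu]-\hat\nu_j[\bar\mu]}{1-J\,\Phi'(\bar\mu)} \, .
\end{displaymath}
This does not vanish identically, because $\mu_{ext}\mapsto\bar\mu$ is a local diffeomorphism. On such a branch, \emph{the order to which the slow series agree is the same with and without coupling}. In this sense Eqs.~\eqref{eq:barrierODE}--\eqref{eq:affine} hold for the network too, each under its own assumptions on drift and threshold. An error estimate like Eq.~\eqref{eq:asymptotic} would also require the branch to be dynamically stable, and is not claimed here.

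\section*{Acknowledgments}
Several tools are borrowed. Counting parameters by transcendence degree is a classical method of algebraic complexity theory \cite{Burgisser1997}. Pairing such a count with a square-root splitting of monomials follows the idea of Paterson and Stockmeyer for polynomial evaluation \cite{Paterson1973}. The expansion in iterated integrals is due to Chen and Fliess \cite{Chen1977,Fliess1981}, their independence criterion is taken from \cite{Deneufchatel2011}, and the removal of exact terms is a form of Hermite reduction.

\end{document}
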